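# Asymptotic Equivalence and Sharp Rigidity for High-Dimensional Covariance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $n$ observations from $N_p(0,I_p+\Delta)$ with $n$ observations of $\Delta$ in Gaussian Orthogonal Ensemble noise. When $p/n$ is bounded, the two experiments have asymptotically the same power functions, uniformly on an operator-norm ball of radius $o(\log^{-3}n)$, up to a factor $1+o(1)$ in sample size. No structure is imposed on the null, the alternative or the prior, and the information in a single observation may diverge. Estimation risks under squared loss transfer as well. The sample-size allowance is necessary, and in the proportional regime no Markov kernel realizes the equivalence. The proof constructs a linear map between statistics from a filter on zonal components. As an application, we find the exact exponential size of the largest set of directions on which any test can exceed the power of the Frobenius test by a given amount.

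## 1. Introduction

For fixed dimension $p$, the local theory of covariance testing rests on one approximation. The sample behaves like a Gaussian observation of the covariance matrix, and every limiting power function is a power function of that Gaussian experiment (van der Vaart, 1998, Chapter 15). When $p$ grows with the sample size $n$, optimality has instead been established one family of alternatives at a time. Onatski, Moreira and Hallin (2013) and Johnstone and Onatski (2020) treat uniformly oriented spikes. Cai and Ma (2013) obtain the minimax Frobenius rate, and Butucea and Zgheib (2016) obtain sharp constants over ellipsoids. Han, Jiang and Shen (2023) compute the power of particular tests at general alternatives.

Hansen, Ploberger and Tong (2026), henceforth HPT, add the isotropic dense case. They mix over a Gaussian Orthogonal Ensemble (GOE) direction and show that the corrected Frobenius test attains the resulting power envelope. Their limit experiment arises only after mixing, since the individual alternatives are not contiguous to the null. For the same reason, their direction-by-direction conclusion requires a competitor that is nowhere worse on the dense bulk. This leaves a basic question: *before any prior is chosen, which functions of the covariance matrix are power functions?*

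Our first contribution answers this question on a shrinking operator-norm ball. The attainable power functions are those of the experiment
$$\bar Y=\Sigma-I_p+n^{-1/2}H,\qquad H\sim\mathrm{GOE}.$$
Theorem 1 gives the correspondence in both directions, uniformly over tests and parameters. Every Bayes or minimax testing problem in the ball, with simple or composite hypotheses, therefore reduces to a Gaussian sequence problem with sharp constants. So does every bounded estimation problem with squared loss.

The second contribution is a rigidity theorem with no premise on the competitor. On a Frobenius sphere, a level-$\alpha$ test can beat the Frobenius test by a fixed amount only on an exponentially small fraction of directions, whatever it sacrifices elsewhere. Theorem 2 gives the exact exponent. For the Gaussian sequence model, Kock and Preinerstorfer (2024) obtained an exponential upper bound by concentration of measure. Our argument identifies the exponent in that model too.

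The closest earlier comparisons of the two models use Markov kernels. A standardized Wishart matrix is close to the GOE in total variation exactly when $p^3/n\to0$ (Jiang and Li, 2015; Bubeck, Ding, Eldan and Rácz, 2016). Bresler and Harbuzova (2025) construct efficient reductions beyond that range for sparse rank-one signals, with strengths matched on a polynomial scale. Kernels cannot give our result when $p/n\to\gamma>0$ (Proposition 2). We compare the experiments instead through problems with finitely many actions, in the sense of Torgersen (1991). Nor can one expand the likelihood of each observation, because its Kullback–Leibler divergence from the null can be nearly of order $p$.

Section 2 defines the experiments. Section 3 states the equivalence and describes the construction. Section 4 treats rigidity, Section 5 the limits of the equivalence, and Section 6 the open questions. Complete proofs are in the supplementary material that follows.

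## 2. Two experiments on an operator-norm ball

Let $\mathbb S^p$ be the space of real symmetric $p\times p$ matrices with the Frobenius inner product, and let $d=p(p+1)/2$. A GOE matrix has independent $N(0,2)$ coordinates in any orthonormal basis of $\mathbb S^p$. For $\Delta\in\mathbb S^p$ put $\Sigma=I_p+\Delta$, and define
$$
\begin{aligned}
\mathcal W_n:&\quad X_1,\dots,X_n\ \text{ i.i.d. } N_p(0,\Sigma),\\
\mathcal G_n:&\quad Y_t=\Delta+H_t,\quad t\le n,\quad H_t\ \text{ i.i.d. GOE}.
\end{aligned}
$$
The statistics $\sum_tX_tX_t'$ and $\bar Y$ are complete and sufficient. Both experiments are indexed by
$$\mathcal B_n=\{\Delta:\|\Delta\|_{\mathrm{op}}\le\varepsilon_n\}.$$

**Assumption 1.** As $n\to\infty$, $\log p=O(\log n)$ and $\varepsilon_n(1+p/n)^{1/2}\log^3n\to0$.

When $p\asymp n$, the dense alternatives of HPT have operator norm of order $n^{-1/2}$ and bounded Frobenius norm. The ball $\mathcal B_n$ can be much larger: it allows $\|\Delta\|_F^2$ of any order $o(p/\log^6n)$. By whitening, $I_p$ may be replaced throughout by any known positive definite matrix.

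We write $\Phi$ for the standard normal distribution function and $z_\beta=\Phi^{-1}(\beta)$.

## 3. Equivalence for testing and estimation

Let $(\mathcal E,\mathcal F)$ be either $(\mathcal W,\mathcal G)$ or $(\mathcal G,\mathcal W)$. Each expectation is taken in the experiment to which its statistic belongs.

**Theorem 1 (Transfer of statistics).** *Suppose Assumption 1 holds. Fix $\eta,a>0$ and put $N=\lceil(1+\eta)n\rceil$. There are linear maps $\mathcal T_n$ from bounded statistics of $\mathcal E_n$ to statistics of $\mathcal F_N$, with $\mathcal T_n1=1$, such that uniformly over $\Delta\in\mathcal B_n$ and statistics $0\le\varphi\le1$:*

*(i) $\mathbb E_\Delta\mathcal T_n\varphi=\mathbb E_\Delta\varphi+O(n^{-a})$ and $\operatorname{var}_\Delta(\mathcal T_n\varphi)\le\operatorname{var}_\Delta(\varphi)+O(n^{-a})$;*

*(ii) $\mathbb E_\Delta\operatorname{dist}(\mathcal T_n\varphi,[0,1])\to0$.*

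*In particular, clipping $\mathcal T_n\varphi$ to $[0,1]$ gives a test $\psi$ with*
$$\sup_{\Delta\in\mathcal B_n}|\mathbb E_\Delta\psi-\mathbb E_\Delta\varphi|\to0 .$$

Since $\eta$ is arbitrary, the theorem also holds for some sequence $\eta_n\to0$.

**Corollary 1.** *Under the conditions of Theorem 1:*

*(i) Every randomized rule in $\mathcal E_n$ with a fixed finite number of actions has a counterpart in $\mathcal F_N$ whose action probabilities differ by $o(1)$, uniformly on $\mathcal B_n$.*

*(ii) Let $g$ map $\mathcal B_n$ into a cube $[-1,1]^\ell$, with $\log\ell=O(\log n)$. For every estimator $\hat g$ in $\mathcal E_n$ there is an estimator $\tilde g$ in $\mathcal F_N$ such that, uniformly on $\mathcal B_n$,*
$$\mathbb E_\Delta\|\tilde g-g(\Delta)\|^2\le\mathbb E_\Delta\|\hat g-g(\Delta)\|^2+O(n^{-a}).$$

Part (ii) needs no smoothness of $g$. It includes estimation of $\Sigma$ under squared Frobenius loss over any subset of the ball.

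### 3.1. Gaussian priors

The theorem replaces the evaluation of a mixture likelihood by a calculation with independent normal variables.

**Corollary 2.** *Suppose Assumption 1 holds. Let $N(\mu_n,\Gamma_n)$ be a Gaussian law on $\mathbb S^p$ under which $\mathcal B_n$ has probability tending to one. Suppose that $n\|\Gamma_n\|_{\mathrm{op}}\to0$ and*
$$\frac n2\|\mu_n\|_F^2+\frac{n^2}{8}\|\Gamma_n\|_{\mathrm{HS}}^2\to s^2\in(0,\infty).$$
*In $\mathcal W_n$, the greatest average power of a level-$\alpha$ test of $\Delta=0$ against this law, conditioned on $\mathcal B_n$, tends to $\Phi(s-z_{1-\alpha})$.*

The choice $\Delta=\omega H/n$ with $p/n\to\gamma$ gives $s=\omega^2\gamma/2$, which is the envelope of HPT. The corollary also covers arbitrary variance profiles and dependence between entries.

### 3.2. Construction of the map

The proof has four steps.

*Step 1: express variances through mean functions.* Polynomials on $\mathbb S^p$ split into zonal components indexed by Young diagrams. The smallest variance of a statistic with a given mean function is a weighted sum of the squared components of its Taylor series. Each box of a diagram contributes a factor $(n/2)^{-1}$ in $\mathcal G_n$ and $(n/2+c)^{-1}$ in $\mathcal W_n$, where $c$ is the content of the box, defined in Section S.1. The weights nearly agree on diagrams whose rows and columns are short relative to $n$.

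*Step 2: remove long rows and columns.* This is the main difficulty. One polynomial must approximate the mean function at every point of $\mathcal B_n$, while the direct bound for moving the center of expansion loses a factor exponential in $n\|\Delta\|_F^2$. We use filters that multiply each box by $1-(c/L)^m$, with $m\asymp\log n$, and show that they almost commute with translations of small operator norm.

*Step 3: estimate without bias.* We define $\mathcal T_n\varphi$ as the minimum-variance unbiased estimator of the filtered mean function in $\mathcal F_N$. Steps 1 and 2 give part (i).

*Step 4: recover the range.* At each parameter value, $\mathcal T_n\varphi$ is close to a U-statistic of bounded order. An invariance principle compares it with a conditional expectation of $\varphi$, which lies in $[0,1]$.

## 4. The exact size of gain sets

Let $p/n\to\gamma\in(0,\infty)$, and fix $r>0$ and $\alpha\in(0,1)$. Let $Q_n$ be uniform on $\{\Delta:\|\Delta\|_F=r\}$. In typical directions the level-$\alpha$ Frobenius test has limiting power
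$$\beta^*=\Phi(s-z_{1-\alpha}),\qquad s=\frac{r^2}{2\gamma}.$$
For $\beta\in(\beta^*,1)$ put $s_\beta=z_{1-\alpha}+z_\beta>s$, and define
$$V_n(\beta)=\sup_{\varphi}\,Q_n\{\Delta:\ I_p+\Delta\succ0,\ \mathbb E_\Delta\varphi\ge\beta\}.$$
The supremum is over all tests in $\mathcal W_n$ with $\mathbb E_0\varphi\le\alpha$.

**Theorem 2 (Sharp rigidity).** *For every $\beta\in(\beta^*,1)$,*
$$\frac1p\log V_n(\beta)\to-\frac{s_\beta^2-s^2}{4s}.$$

Thus power cannot be moved from one region of the sphere to give a fixed gain on another region of nonvanishing probability. Up to any fixed tolerance, the Frobenius test is at least as powerful as a given competitor outside an exponentially small set. For example, with $\gamma=1$, $r=2$ and $\alpha=0.05$, raising power from $0.64$ to $0.80$ carries an exponent of about $0.27$.

The exponent is linear in $\beta-\beta^*$ for small gains, whereas the concentration bound of Kock and Preinerstorfer (2024, Proposition 5.2) is quadratic. In the Gaussian experiment it is attained on a spherical cap, by adding one matched filter to the Frobenius statistic. The upper bound uses rearrangement over all rotations of $\mathbb S^p$. The covariance experiment lacks this symmetry, and Theorem 1 is what makes it available.

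## 5. Scope of the equivalence

The allowance in sample size cannot be removed.

**Proposition 1.** *Let $p/n\to\gamma\in(0,\infty)$, $\varepsilon_n\to0$ and $n\varepsilon_n^4\to\infty$. There are finite sets $\Theta_n\subset\mathcal B_n$ with two properties. The null $\Delta=0$ can be tested against $\Theta_n$ with vanishing errors in $\mathcal G_{n'}$, where $n'=\lceil(1-\varepsilon_n/4)n\rceil$. In $\mathcal W_n$, the total variation distance between the null and the uniform mixture over $\Theta_n$ tends to zero.*

The map $\mathcal T_n$ is nearly positive on each test, but it cannot be replaced by a Markov kernel.

**Proposition 2.** *Let $p/n\to\gamma\in(0,\infty)$ and $N/n\to1$. In neither direction is there a sequence of Markov kernels carrying $\mathcal E_n$ to $\mathcal F_N$ with total variation error tending to zero uniformly on $\{\|\Delta\|_F\le\sqrt{2/n}\}$.*

The parametrization also matters. For the prior $\Sigma^{-1}=I_p+\omega H/n$, Proposition 2 of HPT gives the squared shift $\omega^4\gamma^2/4+\omega^4\gamma^3/2$. A Gaussian experiment with mean $I_p-\Sigma^{-1}$ would give only the first term. Theorem 1 is therefore false with that mean in place of $\Sigma-I_p$, although the two agree to first order.

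## 6. Discussion

On $\mathcal B_n$, the limits of covariance testing and of estimation under squared loss are determined by the Frobenius geometry of the parameter sets. Dense, sparse, banded and weak low-rank alternatives all belong to one Gaussian experiment.

Three questions remain. We do not know whether the logarithmic factor in Assumption 1 is needed. The proof uses Gaussian sampling throughout. Finally, $\mathcal T_n$ is explicit but involves polynomials of high degree, so the theorem does not transfer computational guarantees.

---

# Supplementary Material

Throughout, $\varepsilon=\varepsilon_n$, $\nu=n/2$ and $p_0=(p+1)/2$.

## S.1. Polynomials on symmetric matrices

Let $\mathcal P$ be the space of real polynomials in $z\in\mathbb S^p$. Let $\partial=(\partial_{ij})$ be the symmetric matrix of derivatives, so that $\partial_{ij}z_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/2$. We use the Fischer inner product $\langle q,h\rangle=q(\partial)h|_{z=0}$, summed over entries for vector- and matrix-valued polynomials.

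The matrices $z$ and $\partial$ act on vector-valued polynomials by matrix multiplication, and on matrix-valued polynomials column by column. They are adjoint to each other. For scalar $h$, $\partial h$ is the gradient matrix, and $h_k$ is the part of degree $k$. If $h_k(z)=B(z,\dots,z)$ for a symmetric $k$-linear form $B$, then
$$\|h_k\|^2=k!\,\|B\|_{\mathrm{HS}}^2,\qquad\|\partial h_k\|^2=k\|h_k\|^2.\tag{1}$$

Let $\lambda$ range over Young diagrams with at most $p$ rows. The box in row $i$ and column $j$ has *content* $c=j-1-(i-1)/2$. For a function $g$, let $g_\lambda$ be the product of $g(c)$ over the boxes of $\lambda$. We use three classical facts (Faraut and Korányi, 1990; 1994, Chapters XI–XIII).

**(F1)** There is an orthogonal decomposition $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$. The space $\mathcal P_\lambda$ is homogeneous of degree $|\lambda|$. Under the substitutions $z\mapsto GzG'$, $G\in GL_p$, it is irreducible with highest weight $2\lambda$.

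**(F2)** By (F1) and Pieri's rule, each $\partial_{ij}$ maps $\mathcal P_\lambda$ into the sum of the $\mathcal P_\mu$ with $\mu$ obtained by removing one box from $\lambda$.

**(F3)** If $\mathsf K_\lambda$ is the reproducing kernel of $\mathcal P_\lambda$, then for real $x$ and $\|z\|_{\mathrm{op}},\|y\|_{\mathrm{op}}<1$,
$$e^{\operatorname{tr}(zy)}=\sum_\lambda\mathsf K_\lambda(z,y),\qquad\det(I-zy)^{-x}=\sum_\lambda\prod_{\square\in\lambda}(x+c(\square))\,\mathsf K_\lambda(z,y).$$

By (1), the substitution in (F1) has norm at most $\|G\|_{\mathrm{op}}^{2|\lambda|}$ on $\mathcal P_\lambda$.

For a polynomial $h$, write $h_\lambda$ for its component in $\mathcal P_\lambda$. Let $M_g$ multiply $\mathcal P_\lambda$ by $g_\lambda$. On vector-valued polynomials define
$$JF=\partial(zF)-p_0F,\qquad\text{that is,}\qquad(JF)_i=\sum_{j,k}z_{jk}\,\partial_{ij}F_k .$$
This operator plays the role of the Jucys–Murphy element in Biane (1998).

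**Lemma S.1.** *The operator $J$ is self-adjoint and preserves each $\mathbb R^p\otimes\mathcal P_\mu$. Its eigenvalues there are contents of boxes that can be added to $\mu$. For every real function $g$,*
$$\partial M_g=M_g\,g(J)\,\partial,\qquad M_g\,z=z\,g(J)\,M_g.\tag{2}$$

*Proof.* Self-adjointness follows from the definition. The entries of $J$ are infinitesimal generators of the substitutions in (F1), so they preserve $\mathcal P_\mu$.

Put $\mathcal C=\frac12\sum z_{ij}z_{kl}\partial_{jk}\partial_{li}$, so that $\mathcal Ce^{\operatorname{tr}(zy)}=\frac12\operatorname{tr}(zyzy)e^{\operatorname{tr}(zy)}$. Replace $y$ by $y/x$ in (F3) and compare the coefficients of $1/x$. This shows that $\mathcal C$ multiplies $\mathcal P_\lambda$ by the sum of the contents of $\lambda$. Direct differentiation gives $\partial\mathcal C-\mathcal C\partial=J\partial$. Hence, for $F\in\mathbb R^p\otimes\mathcal P_\lambda$, $J$ multiplies the component $(\partial F)_\mu$ by the content of the removed box. This proves the first identity in (2), and the second is its adjoint.

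Multiplication by $z$ is injective, so $\partial z$ is invertible on $\mathbb R^p\otimes\mathcal P_\mu$. Every element of that space is therefore a sum of components $(\partial F)_\mu$ as above. This identifies the eigenvalues. ∎

For a function $w\ge0$, define the seminorm $|F|_w=\|M_{\sqrt w}F\|$. The map $F\mapsto\operatorname{tr}(zF)$ is adjoint to the gradient. So (1) and (2) give, for matrix-valued $F$ homogeneous of degree $k-1$,
$$|\operatorname{tr}(zF)|_w\le\sqrt k\,|\sqrt w(J)F|_w.\tag{3}$$

## S.2. Variances and mean functions

Put $\theta=1$ for $\mathcal W_n$ and $\theta=0$ for $\mathcal G_n$, and let
$$v(c)=\nu+\theta c .$$
Then $v_\lambda>0$, except that $v_\lambda=0$ in $\mathcal W_n$ when $\lambda$ has more than $n$ rows. At a parameter $\Delta$, put $Rz=\Sigma^{1/2}z\Sigma^{1/2}$ in $\mathcal W_n$ and $Rz=z$ in $\mathcal G_n$. The *local mean function* of a statistic $\varphi$ is $b(z)=\mathbb E_{\Delta+Rz}\varphi$, which we identify with its Taylor series at zero. The next lemma is an instance of the theory of Barankin (1949).

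**Lemma S.2.** *(i) If $\mathbb E_\Delta\varphi^2<\infty$, then $b_\lambda=0$ whenever $v_\lambda=0$, and*
$$\sum_{\lambda\ne\emptyset}\|b_\lambda\|^2/v_\lambda\le\operatorname{var}_\Delta(\varphi).$$
*Equality holds if $\varphi$ is a function of the sufficient statistic.*

*(ii) A polynomial in $\Delta$ whose nonzero components all have $v_\lambda>0$ is the mean of a polynomial in the sufficient statistic.*

*Proof.* (i) Let $\ell_z$ be the likelihood ratio of $\Delta+Rz$ to $\Delta$, for small $z$. Gaussian integration shows that $\mathbb E_\Delta\ell_z\ell_y$ equals $\det(I-zy)^{-\nu}$ in $\mathcal W_n$ and $e^{\nu\operatorname{tr}(zy)}$ in $\mathcal G_n$. In both cases this is $\sum_\lambda v_\lambda\mathsf K_\lambda(z,y)$. The map $\varphi\mapsto\mathbb E_\Delta\varphi\ell_z$ is thus a partial isometry onto the Hilbert space with this reproducing kernel, whose squared norm is $\sum\|b_\lambda\|^2/v_\lambda$. It is isometric on the closed span of the $\ell_z$. By completeness, that span contains every square-integrable function of the sufficient statistic. Subtracting $b(0)^2$ proves (i).

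(ii) In $\mathcal G_n$, use Hermite polynomials. In $\mathcal W_n$, let $S=\frac12\sum_tX_tX_t'$. Then $\mathbb Ee^{\operatorname{tr}(Sy)}=\det(I-\Sigma y)^{-\nu}$, so (F3) gives $\mathbb Eq(S)=v_\lambda q(\Sigma)$ for $q\in\mathcal P_\lambda$. By (F2), rewriting the given polynomial in terms of $\Sigma$ introduces no diagram with more than $n$ rows. ∎

## S.3. Removal of long rows and columns

In this section $v$ is the weight of the source experiment $\mathcal E_n$. For power series supported on diagrams with $v_\lambda>0$, put
$$\|q\|_\varsigma^2=\sum_\lambda e^{-2\varsigma|\lambda|}\|q_\lambda\|^2/v_\lambda,\qquad[q]_\varsigma=\|q-q(0)\|_\varsigma .$$
Let $\tau_\Delta q=q(\Delta+\cdot)$. Thus $\tau_\Delta=e^D$, where $D=\operatorname{tr}(\Delta\partial)$.

For an integer $\Lambda$, let $\mathcal V_\Lambda$ be the sum of the $\mathcal P_\lambda$ with $v_\lambda>0$ and all contents in $(-\Lambda,\Lambda)$. These diagrams have at most $\Lambda$ columns and $2\Lambda$ rows. By (F2), $\mathcal V_\Lambda$ is invariant under translations.

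Fix $\sigma\in(0,1/4]$. Put $L_*=\lceil\sigma\nu\rceil$ and
$$\kappa=\max\Big\{n^{-1},\ e\,\varepsilon\sqrt{(1+\nu/L_*)(1+p_0/L_*)}\Big\}.$$
Let $m$ be the least even integer with $2^m\ge n^{a+1}p$. Assumption 1 gives $m\asymp\log n$ and $\kappa m^3\to0$. All statements below are for large $n$ and are uniform in $\Delta\in\mathcal B_n$.

### S.3.1. One filter

Let $L$ and $\Lambda$ be integers with $L_*\le L\le\Lambda\le\min\{np,(1+1/m)L\}$. Put
$$\chi(c)=1-(c/L)^m .$$
A diagram with a content outside $(-L,L)$ contains a box of content $L$ or $-L$. Hence $M_\chi$ maps $\mathcal V_\Lambda$ into $\mathcal V_L$, and all its multipliers lie in $[0,1]$.

**Lemma S.3.** *Let $q\in\mathcal V_\Lambda$, $q^+=\tau_\Delta M_\chi\tau_{-\Delta}q$ and $0\le\varsigma\le1/2$. For an absolute constant $C$,*
$$[q^+]_{\varsigma+C\kappa m}\le[q]_\varsigma,\qquad|q^+(0)-q(0)|\le C\kappa m\,n^{-a}[q]_\varsigma .$$
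*For each fixed $k\ge1$, also $\|(q^+-q)_k\|_0\le C_k\kappa m\,[q]_\varsigma$.*

*Proof. Step 1: a differential equation.* Put $D_\chi=\operatorname{tr}\{\Delta\chi(J)\partial\}$. By (2), $DM_\chi=M_\chi D_\chi$. Hence $q^+=M_\chi U(1)q$, where $U(t)=e^{tD_\chi}e^{-tD}$. Since $\tau_{t\Delta}J\tau_{-t\Delta}=J+t\partial\Delta$, we have $U'(t)=U(t)K_t$ with
$$K_th=-L^{-m}\operatorname{tr}\{\Delta(J+t\partial\Delta)^m\partial h\}.$$
All these operators preserve the finite-dimensional space $\mathcal V_\Lambda$. The path $q^t=U(1-t)^{-1}U(1)q$ satisfies
$$\frac{d}{dt}q^t=K_{1-t}q^t,\qquad q^0=q,\qquad q^+=M_\chi q^1.\tag{4}$$
Fix $t\in[0,1]$, and put $A=t\Delta z$ and $T=J+A$. The Fischer adjoint of $K_t$ is
$$K_t^*h=-L^{-m}\operatorname{tr}\{z\,T^m(hI)\,\Delta\}.\tag{5}$$

*Step 2: elementary bounds.* Fix $\varsigma'\in[0,1]$ and take
$$w(c)=e^{2\varsigma'}\max\{v(c),0\}\,1\{|c|<\Lambda\}\le\bar w:=e^2(\nu+\Lambda).$$
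The seminorm $|\cdot|=|\cdot|_w$ is dual to $\|\cdot\|_{\varsigma'}$ on $\mathcal V_\Lambda$. Put $u=\varepsilon\{\bar w(\Lambda+p_0)\}^{1/2}$, so that $u\le\kappa\Lambda$.

By (2) and $\partial z=J+p_0$, we have $|zF|^2\le\bar w(\Lambda+p_0)|F|^2$. Transposition gives the same bound for $Fz$. Together with Lemma S.1, this yields
$$|AF|\le u|F|,\qquad|FA|\le u|F|,\qquad|JF|\le\Lambda|F|.\tag{6}$$

Let $\pi_j=\operatorname{tr}(A^j)$, so that $\pi_jh=\operatorname{tr}(zA^{j-1}t\Delta h)$. Only degrees up to $2\Lambda^2$ contribute to the seminorm. Thus (3) and (6) give
$$|\pi_jh|\le(2\Lambda^2\bar w)^{1/2}u^{j-1}\varepsilon\sqrt p\,|h|\le2\Lambda u^j|h|.\tag{7}$$

Finally put $G_h=J(hI)=(\partial h)z$. If $h\in\mathcal P_\lambda\subset\mathcal V_\Lambda$, the entries of $G_h$ lie in $\mathcal P_\lambda$, and
$$\|G_h\|^2=\|z\,\partial h\|^2=\langle\partial h,(J+p_0)\partial h\rangle\le(\Lambda+p_0)|\lambda|\,\|h\|^2 .$$
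Therefore, for every $h$ homogeneous of degree $k$,
$$|G_h|\le\{k(\Lambda+p_0)\}^{1/2}|h|.\tag{8}$$

*Step 3: powers of $T$.* The product rule gives $T(hF)=h\,TF+G_hF$. With $F_i=T^iI$, induction yields
$$T^m(hI)=hF_m+\sum_{i=0}^{m-1}T^{m-1-i}(G_hF_i).\tag{9}$$
Differentiating one factor at a time gives
$$G_{\pi_j}=jA^j,\qquad JA^l=\frac l2A^l+\frac12\sum_{j=1}^l\pi_jA^{l-j}.$$
So $F_i$ is a linear combination of monomials $A^l\pi_{j_1}\cdots\pi_{j_b}$ of degree at most $i$ in $z$.

Put $\rho=\sqrt{2\kappa}\,\Lambda\ge1$. Give $A$ the weight $\rho$ and $\pi_j$ the weight $\rho^{j+1}$, and multiply weights within a monomial. By (6) and (7), the weight of a monomial bounds its norm as a right multiplier. Now apply $T$ to a monomial of degree at most $m-1$. The resulting weights, counted with their coefficients, sum to the original weight times
$$\rho+\frac l2+\frac{l\rho}2+\frac{j_1+\dots+j_b}\rho\le m\rho\le\frac\Lambda2 .$$
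Hence right multiplication by $F_i$ has norm at most $(\Lambda/2)^i$. Since $|TF|\le(1+\kappa)\Lambda|F|$, equation (9) gives
$$|T^m(hI)|\le(\Lambda/2)^m\sqrt p\,|h|+2(1+\kappa)^m\Lambda^{m-1}|G_h|.$$

Let $h$ be homogeneous of degree $k$. Then $K_t^*h$ has degrees between $k+1$ and $k+m+1$. We have $(\Lambda/L)^m\le e$ and $2^{-m}\Lambda\le n^{-a}$. Combining the last display with (3), (5) and (8) gives
$$|K_t^*h|\le C\kappa\sqrt{k+m+1}\,\big(n^{-a}+\sqrt k\big)|h|.$$
By duality, for every $g\in\mathcal V_\Lambda$,
$$\|(K_tg)_k\|_{\varsigma'}\le C\kappa\sqrt m\,\max\{k,n^{-a}\}\Big(\sum_{j=k+1}^{k+m+1}\|g_j\|_{\varsigma'}^2\Big)^{1/2}.\tag{10}$$

*Step 4: an energy estimate.* Let $\varsigma(t)=\varsigma+C_1\kappa mt$, which is at most one for large $n$. Put $x_k=\|q^t_k\|_{\varsigma(t)}$. By (4), (10) and the Cauchy–Schwarz inequality,
$$\frac12\frac d{dt}[q^t]_{\varsigma(t)}^2\le\Big(C\kappa\sqrt{m(m+1)}-C_1\kappa m\Big)\sum_{k\ge1}kx_k^2\le0$$
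for a large enough absolute constant $C_1$. Since $M_\chi$ is a contraction, this proves the first assertion.

Integrating (10) with $k=0$ proves the second, because $M_\chi$ leaves the constant term unchanged. For fixed $k\ge1$, integrating (10) bounds $\|(q^1-q)_k\|_0$ by $C_k\kappa m[q]_\varsigma$. On degree $k$, the multipliers of $M_\chi$ differ from one by at most $k(k/L_*)^m\le C_k\kappa$. This proves the last assertion. ∎

### S.3.2. Iteration

For a bounded statistic $\varphi$ of $\mathcal E_n$, write $f(\Delta)=\mathbb E_\Delta\varphi$.

**Proposition S.4.** *There is a linear map $f\mapsto\tilde f\in\mathcal V_{L_*}$, fixing constants, such that uniformly over $0\le\varphi\le1$ and $\Delta\in\mathcal B_n$:*

*(a) $\tilde f(\Delta)=f(\Delta)+O(n^{-a})$;*

*(b) $[\tau_\Delta\tilde f]_{2\sigma}\le\operatorname{var}_\Delta(\varphi)^{1/2}+O(n^{-a})$;*

*(c) $\nu^{-k/2}\|(\tau_\Delta\tilde f-\tau_\Delta f)_k\|\to0$ for every fixed $k$.*

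*Proof.* The map $R^{-1}$ has norm at most $(1-\varepsilon)^{-1}\le e^\sigma$. So Lemma S.2 gives
$$[\tau_\Delta f]_\sigma\le\operatorname{var}_\Delta(\varphi)^{1/2},\qquad\|f\|_0\le1 .$$
By (F3) and the Cauchy–Schwarz inequality, the Taylor series of $f$ at zero converges locally uniformly on the complex operator-norm unit ball. It may therefore be re-expanded at $\Delta$ term by term.

We first truncate the degree. Apply (3) with $w=\max\{v,0\}$ and $F=h\Delta$, where $h$ is homogeneous of degree $k-1$. On the components that contribute, $w(J)=\nu+\theta J$ by Lemma S.1. Also $\operatorname{tr}G_h=(k-1)h$. Hence
$$|\operatorname{tr}(z\Delta)h|_w^2\le k\varepsilon^2\{\nu p+\theta(k-1)\}|h|_w^2 .$$
By duality, $D$ has norm at most $\varepsilon(k+\nu p)$ on degree $k$, with respect to $\|\cdot\|_0$. For $k\ge np$, it follows that
$$\|\tau_\Delta f_k\|_\sigma\le\sum_je^{-\sigma(k-j)}\frac{(2\varepsilon k)^j}{j!}\le e^{-\sigma k/2}.$$
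So $f^{(0)}=\sum_{k<np}f_k$ lies in $\mathcal V_{np}$ and satisfies $\|\tau_\Delta(f-f^{(0)})\|_\sigma=O(e^{-\sigma n/2})$.

Next put $\Lambda_0=np$ and $\Lambda_{i+1}=\max\{L_*,\lceil\Lambda_i/(1+1/m)\rceil\}$. Since $L_*/m\to\infty$, this sequence reaches $L_*$ in $O(m^2)$ steps. Define $f^{(i+1)}=M_\chi f^{(i)}$ with $L=\Lambda_{i+1}$, and let $\tilde f$ be the last iterate. This definition does not involve $\Delta$.

Apply Lemma S.3 successively to $q=\tau_\Delta f^{(i)}$, starting from $\varsigma=\sigma$. The index $\varsigma$ increases in total by $O(\kappa m^3)=o(1)$, which proves (b). Summing the other two bounds of the lemma over the $O(m^2)$ steps proves (a) and (c), since $v_\lambda/\nu^k\to1$ for $|\lambda|=k$ fixed. ∎

## S.4. Proofs for Section 3

*Proof of Theorem 1.* Choose $\sigma\in(0,1/4]$ with $e^{8\sigma}(1+2\sigma)\le1+\eta-2\sigma$. Let $v'$ and $R'$ be the weight and the substitution for $\mathcal F_N$. For $|c|<L_*$ and large $n$,
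$$v'(c)\ge\nu(1+\eta-2\sigma)\ge e^{8\sigma}v(c).$$
By Lemma S.2(ii), $\tilde f$ has an unbiased polynomial estimator based on the sufficient statistic of $\mathcal F_N$. It is almost surely unique, and we call it $\mathcal T_n\varphi$. This map is linear and fixes constants.

The local mean function of $\mathcal T_n\varphi$ is $\tilde b=(\tau_\Delta\tilde f)\circ R'$, and $R'$ has norm at most $e^\sigma$. Hence
$$\|\tilde b_\lambda\|^2/v'_\lambda\le e^{-2\sigma|\lambda|}\,\|(\tau_\Delta\tilde f)_\lambda\|_{2\sigma}^2.\tag{11}$$
Part (i) follows from (11), the equality case of Lemma S.2, and Proposition S.4(a), (b).

For part (ii), regard $\varphi$ as a statistic of $\mathcal E_N$. Let $\varphi^*$ be its conditional expectation given the sufficient statistic of $\mathcal E_N$. Then $0\le\varphi^*\le1$, and $\varphi^*$ has the same local mean function $b$ as $\varphi$. Fix an integer $k_0$.

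*Step 1: reduction to U-statistics.* Put $Z_t=\Sigma^{-1/2}X_tX_t'\Sigma^{-1/2}-I$ in $\mathcal W_N$ and $Z_t=Y_t-\Delta$ in $\mathcal G_N$. In both cases $Z_t$ has mean $z$ at the parameter $\Delta+Rz$. At $\Delta$, its covariance operator is twice the identity. If $B_k$ is the symmetric form of $b_k$, define
$$P(b;Z)=b(0)+\sum_{k=1}^{k_0}\binom Nk^{-1}\sum_{t_1<\dots<t_k}B_k(Z_{t_1},\dots,Z_{t_k}).$$
This statistic has local mean function $\sum_{k\le k_0}b_k$. By (1), its variance at $\Delta$ is
$$\sum_{k=1}^{k_0}\frac{2^k\|b_k\|^2}{N(N-1)\cdots(N-k+1)}.$$
By Lemma S.2, conditioning on the sufficient statistic changes this variance only by a factor $1+O(1/N)$. So $P(b;Z)$ is within $o(1)$, in $L^2$, of its conditional expectation. By the same lemma, the squared distance from that conditional expectation to $\varphi^*$ is the part of the variance sum for $\varphi^*$ with $|\lambda|>k_0$.

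Each such diagram has $k_0$ boxes of content at most $k_0$. Comparing the weights of $\mathcal E_n$ and $\mathcal E_N$ therefore bounds this part by $\{(\nu+k_0)/(N/2+k_0)\}^{k_0}$. For $\mathcal T_n\varphi$, the corresponding part is controlled by (11). Writing $Z$ and $Z'$ for the variables of $\mathcal E_N$ and $\mathcal F_N$, we obtain
$$
\begin{aligned}
\|\varphi^*-P(b;Z)\|_{L^2}&\le(1+\eta)^{-k_0/2}+o(1),\\
\|\mathcal T_n\varphi-P(\tilde b;Z')\|_{L^2}&\le e^{-\sigma k_0}+o(1).
\end{aligned}\tag{12}
$$
Both $R$ and $R'$ are within $O(\varepsilon)$ of the identity in operator norm. So Proposition S.4(a), (c) gives $\|P(\tilde b;Z')-P(b;Z')\|_{L^2}\to0$.

*Step 2: invariance.* We use the replacement argument of Mossel, O'Donnell and Oleszkiewicz (2010). Take $Z$ and $Z'$ independent, and replace $Z_t$ by $Z_t'$ one index at a time. The polynomial $P$ is affine in each argument. By symmetry, the terms involving a given index have second moment $O(k_0/N)$. They form a polynomial of degree at most $2k_0$ in Gaussian variables. Gaussian hypercontractivity therefore bounds their third absolute moment by $C_{k_0}N^{-3/2}$, regardless of $p$.

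The first two moments of $Z_t$ and $Z_t'$ agree. For every $\Psi$ with bounded third derivative, Taylor's formula thus gives
$$\mathbb E\Psi\{P(b;Z)\}-\mathbb E\Psi\{P(b;Z')\}=O(N^{-1/2}).$$
By mollification, the difference also tends to zero for the Lipschitz function $\Psi=\operatorname{dist}(\cdot,[0,1])$. Since $\Psi(\varphi^*)=0$, (12) yields
$$\limsup_n\ \sup_{\varphi,\Delta}\ \mathbb E_\Delta\Psi(\mathcal T_n\varphi)\le(1+\eta)^{-k_0/2}+e^{-\sigma k_0}.$$
Letting $k_0\to\infty$ proves (ii). ∎

*Proof of Corollary 1.* (i) Let $\varphi_j$ be the action probabilities and put $\xi_j=\mathcal T_n\varphi_j$, so that $\sum_j\xi_j=1$. The rule $\psi_j=\xi_j^+/\sum_i\xi_i^+$ satisfies $\sum_j|\psi_j-\xi_j|=2\sum_j\xi_j^-$. The expectation of the right side tends to zero uniformly.

(ii) Project $\hat g$ onto the cube. Then apply Theorem 1(i) to each coordinate, with $a$ increased enough to absorb the factor $\ell$. ∎

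*Proof of Corollary 2.* The conditioning changes the mixtures by $o(1)$ in total variation. Without it, the problem in $\mathcal G_n$ is to test $N(0,I_d)$ against $N(\sqrt{n/2}\,\mu_n,I_d+n\Gamma_n/2)$. Let $g_i$ be the eigenvalues of $n\Gamma_n/2$, and let $m_i$ be the coordinates of the mean in its eigenbasis. Under the null, the log likelihood ratio is
$$\sum_im_iy_i+\frac12\sum_ig_i(y_i^2-1)-\frac{s^2}2+o_P(1).$$
Since $\max_ig_i\to0$, it converges to $N(-s^2/2,s^2)$, which gives the stated envelope. Changing $n$ by a factor $1+O(\eta)$ changes $s$ by such a factor. Apply Theorem 1 in both directions and let $\eta\to0$. ∎

## S.5. Proof of Theorem 2

We use the rearrangement inequality of Baernstein and Taylor (1976). Let $B$ and $E$ be measurable subsets of a unit sphere, and let $k$ be bounded and nondecreasing. Then $\int_B\int_Ek(x'y)\,dy\,dx$ does not decrease when $B$ and $E$ are replaced by concentric caps of the same measures.

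**Lemma S.5.** *Let $y\sim N(\vartheta,I_d)$, and let $Q$ be uniform on $\|\vartheta\|=\varrho$, where $d\to\infty$ and $\varrho^2/\sqrt{2d}\to s>0$. If $s_\beta>s$, then*
$$\frac1{\sqrt{2d}}\log\sup_{\mathbb E_0\psi\le\alpha}Q\{\mathbb E_\vartheta\psi\ge\beta\}\to-\frac{s_\beta^2-s^2}{4s}.$$

*Proof.* For $b>0$, let $C_b=\{\vartheta_1\ge b\}$ and $\bar s^2=b^2+s^2$. The density of $\vartheta_1$ is $(1-x^2/\varrho^2)^{(d-3)/2}$ times a constant of polynomial order in $d$. Hence
$$(2d)^{-1/2}\log Q(C_b)\to-b^2/(4s).\tag{13}$$
In particular, $\vartheta_1\to b$ in probability under $Q(\cdot\mid C_b)$. Put $d_1=d-1$ and $\xi=\sum_{i\ge2}(y_i^2-1)/\sqrt{2d_1}$.

*Lower bound.* Suppose $\bar s>s_\beta$, and use the level-$\alpha$ upper-tail test of $by_1+s\xi$. Uniformly over $b\le\vartheta_1\le b+1$, the variable $\xi$ is asymptotically $N(s,1)$, and it is independent of $y_1$. The power on this set is at least $\Phi(\bar s-z_{1-\alpha})-o(1)$, which eventually exceeds $\beta$. Apply (13) and let $\bar s\downarrow s_\beta$.

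*Upper bound.* Suppose $\bar s<s_\beta$. Let $L_B$ denote the likelihood ratio of the mixture over $Q(\cdot\mid B)$. We first find the null limit of $L_{C_b}$.

For the uniform prior on a sphere of radius $t$ in $\mathbb R^{d_1}$, the moments of the uniform distribution give the likelihood ratio
$$e^{x-t^2/2}\sum_{j\ge0}\frac{e^{-x}x^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}{d_1}\Big)^{-1},\qquad x=\frac{t^2}{2d_1}\sum_{i\ge2}y_i^2 .$$
If $t^2/\sqrt{2d_1}\to s$, then $x-t^2/2=s\xi+o_P(1)$ and $x^2/d_1\to s^2/2$ in probability. The Poisson weights concentrate at $j\sim x$, so the sum tends to $e^{-s^2/2}$. The ratio therefore equals $e^{s\xi-s^2/2}+o_P(1)$. The approximation also holds in $L^1$, because both terms are nonnegative and their means converge to the mean of their common limit law. Averaging over $\vartheta_1$, with $t^2=\varrho^2-\vartheta_1^2$, gives
$$L_{C_b}=\exp(by_1+s\xi-\bar s^2/2)+o_{L^1}(1).\tag{14}$$

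Now suppose that a level-$\alpha$ test $\psi$ has power at least $\beta$ on a set $B$ with $Q(B)=Q(C_b)$. For $c>0$, apply the rearrangement inequality on each sphere $\|y\|=\text{const}$, with $E=\{L_B>c\}$ and the kernel $e^{\vartheta'y}$. This gives $\mathbb E_0(L_B-c)^+\le\mathbb E_0(L_{C_b}-c)^+$. With $c=\exp(\bar sz_{1-\alpha}-\bar s^2/2)$, (14) yields
$$\beta\le\mathbb E_0\psi L_B\le c\alpha+\mathbb E_0(L_{C_b}-c)^+\to\Phi(\bar s-z_{1-\alpha})<\beta .$$
So for large $d$, every set $\{\mathbb E_\vartheta\psi\ge\beta\}$ has measure less than $Q(C_b)$. Apply (13) and let $\bar s\uparrow s_\beta$. ∎

*Proof of Theorem 2.* Take $\varepsilon=p^{-1/4}$, which satisfies Assumption 1. For a unit vector $x\in\mathbb R^p$, the standard cap bound gives $Q_n\{|x'\Delta x|>t\}\le2e^{-dt^2/(2r^2)}$. A $1/4$-net of size at most $9^p$ then shows that
$$Q_n(\mathcal B_n^c)\le2\cdot9^pe^{-d\varepsilon^2/(8r^2)}\le e^{-c_rp^{3/2}}$$
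for some $c_r>0$ and all large $n$.

Let $V_k^{\mathcal G}(\alpha,\beta)$ be the analogue of $V_n(\beta)$ in $\mathcal G_k$, in the same dimension. For small fixed $\eta$ and large $n$, Theorem 1 gives
$$
\begin{aligned}
V_n(\beta)&\le V^{\mathcal G}_{\lceil(1+\eta)n\rceil}(\alpha+\eta,\beta-\eta)+Q_n(\mathcal B_n^c),\\
V_n(\beta)&\ge V^{\mathcal G}_{\lfloor n/(1+\eta)\rfloor}(\alpha-\eta,\beta+\eta)-Q_n(\mathcal B_n^c).
\end{aligned}
$$
In $\mathcal G_k$, the statistic $\sqrt{k/2}\,\bar Y$ is as in Lemma S.5, with $\varrho^2=kr^2/2$. Since $\sqrt{2d}\sim p$, the lemma applies with $s$ replaced by $(1+\eta)^{\pm1}s$. Its exponent is continuous in $(s,\alpha,\beta)$, so letting $\eta\to0$ completes the proof. ∎

## S.6. Proofs for Section 5

*Proof of Proposition 1.* We use a random code, as in the soft-covering argument of Han and Verdú (1993). Let $\Delta_j=\varepsilon u_ju_j'$ for $j\le M$, where the $u_j$ are independent uniform unit vectors and
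$$M=\lceil\exp\{n\varepsilon^2(1-\varepsilon/2)/4\}\rceil .$$

In $\mathcal G_{n'}$, the statistic $\sqrt{n'/2}\,u_j'\bar Yu_j$ is normal with unit variance. Its mean is zero under the null and $\varepsilon\sqrt{n'/2}$ under $\Delta_j$. The latter exceeds $\sqrt{2\log M}$ by a quantity of order $\varepsilon^2\sqrt n\to\infty$. The maximum over $j$ therefore gives a test with vanishing errors, for every choice of the $u_j$.

In $\mathcal W_n$, let $\ell_j$ be the likelihood ratio of $\Delta_j$. Under $\Delta_j$, $\log\ell_j$ has mean $n\varepsilon^2\{1-2\varepsilon/3+O(\varepsilon^2)\}/4$ and variance $n\varepsilon^2/2$. Put
$$h=n\varepsilon^2(1-3\varepsilon/5)/4,\qquad\tilde L=M^{-1}\sum_j\ell_j1\{\log\ell_j\le h\}.$$
Chebyshev's inequality gives $\mathbb E_0\tilde L\to1$. Averaging also over the $u_j$,
$$\mathbb E\,\mathbb E_0\tilde L^2\le\frac{e^h}M+\mathbb E\{1-\varepsilon^2(u_1'u_2)^2\}^{-n/2}\le o(1)+(1-2n\varepsilon^2/p)^{-1/2}\to1 .$$
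Here we used that the even moments of $u_1'u_2$ are bounded by those of $N(0,1/p)$. Thus $M^{-1}\sum_j\ell_j\to1$ in $L^1$ for some deterministic choice of the $u_j$. ∎

*Proof of Proposition 2.* Suppose that such kernels exist. They couple the two samples under $\Delta=0$. After a change on an event of vanishing probability, both marginals are exact. For the respective sample sizes $k\in\{n,N\}$, put
$$U=\sqrt{k/2}\,\Big(k^{-1}\sum_tX_tX_t'-I\Big),\qquad V=\sqrt{k/2}\,\bar Y .$$

Take any sequence of matrices $E\in\mathbb S^p$ with $\|E\|_F=1$. At $\Delta=\sqrt{2/n}\,E$, the two log likelihood ratios are $\operatorname{tr}(EU)-1/2+o_P(1)$ and $\operatorname{tr}(EV)-1/2+o_P(1)$. Both traces are asymptotically standard normal and have bounded fourth moments. The likelihood ratios $\ell$ and $\ell'$ of the source and the target are uniformly integrable, since their limit laws have mean one.

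The kernel property gives $\mathbb E_0\{(\ell-\ell')g(\ell')\}\to0$ for bounded continuous $g$. So every joint limit satisfies $\mathbb E(\ell\mid\ell')=\ell'$. Its two marginals are the same lognormal law, which forces $\mathbb E(\ell-\ell')^2=0$. Hence $\operatorname{tr}\{E(U-V)\}\to0$ in probability, and therefore in $L^2$. The convergence is uniform in $E$, because the sequence was arbitrary.

Summing over an orthonormal basis gives $\mathbb E_0\|U-V\|_F^2=o(p^2)$. By the Hoffman–Wielandt inequality, $\sqrt{2/p}\,U$ and $\sqrt{2/p}\,V$ have the same limiting spectral distribution. But the first limit is the standardized Marčenko–Pastur law, with third moment $\sqrt\gamma>0$, and the second is the semicircle law. This is a contradiction. ∎

## References

Baernstein, A. and Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Math. J.* **43**, 245–268.

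Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477–501.

Biane, P. (1998). Representations of symmetric groups and free probability. *Adv. Math.* **138**, 126–181.

Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* **49**, 503–532.

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large covariance matrices and adaptation. *Electron. J. Stat.* **10**, 1927–1972.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Faraut, J. and Korányi, A. (1990). Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.* **88**, 64–89.

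Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones.* Oxford University Press.

Han, Q., Jiang, T. and Shen, Y. (2023). Contiguity under high-dimensional Gaussianity with applications to covariance testing. *Ann. Appl. Probab.* **33**. arXiv:2101.11086.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* **28**, 804–847.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* **48**, 1231–1254.

Kock, A. B. and Preinerstorfer, D. (2024). Superconsistency of tests in high dimensions. *Econometric Theory* **40**. Numbering follows arXiv:2106.03700.

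Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171**, 295–341.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Torgersen, E. (1991). *Comparison of Statistical Experiments.* Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
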